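# NP-hard problems in the tuning of queues with renovation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renovation, the removal of a random number of waiting customers at service completions, has been proposed as an alternative to RED. Its probabilities are chosen by numerical search. We prove that three versions of this choice are strongly NP-hard in the single-server queue with Poisson arrivals and $N$ waiting places.

1. Oversized removals are truncated, the load is any fixed positive rational, and the service time distribution is part of the input. It is hard to decide whether renovation can match a given RED-type scheme in loss probability and mean number in the system.
2. Oversized removals are cancelled, the service times are nearly constant, and the load is close to $N$. It is hard to approximate the least mean number in the system within $N^{1-\varepsilon}$.
3. The queue is $M/D/1/N$, with either rule and any fixed rational load above 1. It is hard to minimize a general, not necessarily monotone, holding cost under a cap on the fraction of removed customers.

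## 1. System description

Customers arrive in a Poisson flow of rate 1 at a single FCFS server with $N$ waiting places. Service times are independent copies of a positive random variable $S$ with finitely many values. The load is $\rho=\mathbf ES$.

Renovation is specified by a probability vector $q=(q_0,\dots,q_N)$. At each service completion a number $R$ is drawn from $q$. If $Y\ge1$ customers are waiting, $J$ of them are removed, by one of the two rules of Konovalov and Razumchik [1].

*Option 1.* $J=\min(R,Y-1)$.

*Option 2.* $J=R$ if $R<Y$. Otherwise the removal is cancelled and $J=0$.

A *RED-type scheme* (cf. [3]) uses no renovation. It drops an arrival that finds $i$ customers with probability $d_i$, where $d_0\le\dots\le d_{N+1}=1$. We write $P_i$ for the stationary distribution of the number in the system, $L$ for its mean, and $\pi$ for the probability that a customer is never served.

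Renovation goes back to Kreinin [2]. Stationary characteristics for a given $q$ are computed in [1, 4, 5] and, for a delayed variant with general service, in [6]. Numerical evidence that a suitable $q$ performs as well as RED is given in [4]. The note [1] ends by pointing out that no analytic way of choosing $q$ is known, and suggests search algorithms and metaheuristics. We give lower bounds for this problem.

### 1.1. Results

All input numbers are rational, and all numerators and denominators, as well as $N$, are written in unary. Hardness is therefore meant in the strong sense.

**Theorem 1.** *Fix a rational $\rho>0$ and consider Option 1. The input consists of $N$, a service time distribution with mean $\rho$, and a RED-type scheme with $d_1=\dots=d_N$. Let $\pi^\circ,L^\circ$ be the characteristics of this scheme. It is NP-hard to distinguish between the following cases:*

*(a) some $q$ gives $\pi=\pi^\circ$ and $L<L^\circ$;*

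*(b) no $q$ gives both $\pi\le\pi^\circ+N^{-2}$ and $L\le L^\circ+N^{-2}$.*

*Moreover, for some $c>0$ there are inputs with arbitrarily large $N$ for which $\{q:\pi\le\pi^\circ,\ L\le L^\circ\}$ has at least $2^{N^c}$ connected components, and each of its members has at least $N^c$ nonzero entries.*

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and consider Option 2. Given $N$ and a service time distribution on $[(1-\varepsilon)N,(1+\varepsilon)N]$, it is NP-hard to compute $\min_qL$ with additive error $N^{1-\varepsilon}$.*

**Theorem 3.** *Fix a rational $\rho>1$ and either option, and let $S\equiv\rho$. The input consists of $N$, costs $c_0,\dots,c_{N+1}\in[0,1]$, and a cap on the fraction of arrivals removed by renovation. It is NP-hard to compute the minimum of $\sum_ic_iP_i$ under this cap with additive error $1/N$.*

Theorem 3 concerns exactly the queue of [1], and its criterion is a linear combination of the moments computed there. Theorems 1 and 2 use only the most basic criteria, but let the service time distribution vary. Some such freedom is needed. With constant service times, the inputs of Theorem 1 consist of a bounded number of unary integers and so form a sparse set. No sparse set is NP-hard under many-one reductions unless P = NP [9].

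The closest earlier result known to us is due to Vlassis, Littman and Barber [7]. They use the Motzkin–Straus theorem to show that finding the best state-independent randomized control of a Markov decision process is NP-hard, and we borrow this idea. Their reduction designs the transitions freely and writes the graph into state-action costs. Here the transitions are those of one queue, and in Theorems 1 and 2 the criteria are fixed too. We obtain the quadratic form from sums of two successive removals, using the standard device of labelling vertices by a Sidon-type set.

### 1.2. Preliminaries

Let $W$ be the number of customers waiting just after a service starts. Let $A(u)$ be the number of arrivals in the first $u$ time units of that service. Put
$$A=A(S),\qquad Y=\min(W+A,N),\qquad D=R+1,\qquad\beta=\mathbf P\{A=0\}.$$
The chain $W$ can reach 0 from every state. Hence it has a unique stationary distribution, which is continuous in $q$. We work in the stationary regime.

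Let $I$ be the mean idle time per service, and $M$ the mean number in the system given that the server is busy. For both renovation and RED,
$$1-\pi=\frac1{\rho+I},\qquad L=\frac{\rho M}{\rho+I}.\tag{1}$$
For renovation,
$$I=\beta\,\mathbf P\{W=0\},\qquad\rho M=\mathbf E\int_0^S\bigl(1+\min(W+A(u),N)\bigr)\,du.\tag{2}$$

All reductions start from a graph on $\{1,\dots,n\}$, with $n$ large. Computing its independence number $\alpha$ is NP-hard [10]. Put $Q_{ii}=1$, $Q_{ij}=2$ for adjacent $i,j$, and $Q_{ij}=0$ otherwise. Over probability vectors $y$,
$$\min_y y^\top Qy=1/\alpha.\tag{3}$$
With 1 in place of 2 this is the Motzkin–Straus theorem [8]. Raising these entries does not change the minimum, because the uniform vector on an independent set of size $k$ still gives $1/k$.

Put $B=5n^4$, $h=n^{-21}$ and
$$x_i=1+h\,(i+Bi^2+B^2i^3+B^3i^4)\in[1,1+n^{-4}].$$
A sum of four of the $x_i$ determines, through its digits in base $B$, the first four power sums of the indices. By Newton's identities it determines the multiset of indices. The same then holds for sums of two. Let $\Sigma=\{x_i+x_j:i\le j\}$. Distinct points of $\Sigma$ are at least $h$ apart.

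All other notation is local to its section. All estimates are uniform in $q$ and in the graph.

## 2. Option 1

We reduce from the question whether $\alpha\ge k$, where $2\le k\le n$. Constants may depend on $\rho$. Put
$$\eta=n^{-25},\qquad H=n^{30},\qquad K=H^9,\qquad N=HK.$$

### 2.1. Service time distribution

Define $g=g_0-4g_1+g_2$ on $[0,\infty)$, where:

- $g_0$ equals 16 on $[0,2/3]$, vanishes beyond $3/4$, and is linear in between;
- $g_1(x)=\sum_i(1-8|x-x_i|/h)^+$;
- $g_2$ equals $Q_{ij}$ within $h/4$ of $x_i+x_j$, vanishes at distance at least $h/2$ from $\Sigma$, and is linear in between.

Let
$$F_1(x)=e^{-x}\Bigl(1+16\eta+\eta\int_0^xe^yg(y)\,dy\Bigr),\qquad F=-F_1'=F_1-\eta g.\tag{4}$$
Then $F(0)=1$. Since $g'=O(1/h)$, both $F(x)$ and $-F'(x)$ equal $e^{-x}(1+O(n^{-4}))$. Thus $F$ is the tail of a nearly exponential distribution, and $F_1(x)=\int_x^\infty F$.

By rounding $F$ we obtain, in polynomial time, a random variable $S_1\in\{1,\dots,nK\}$ whose probabilities are multiples of $K^{-2}$ and which satisfies $\mathbf P\{S_1>Kx\}=F(x)+O(1/K)$. A service is *long*, with $S=S_1$, with probability $\gamma$. Otherwise $S=K^{-2}$. Choose $\gamma$ so that $\mathbf ES=\rho$. Then
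$$\gamma\sim\rho/K,\qquad1-\beta\sim\gamma,\qquad m:=\mathbf ES^2/(2\rho)\sim K.$$

### 2.2. Stationary distribution

Without the truncation at $N$, formula (2) would give $M=1+m+\mathbf EW$. The truncation reduces $\rho M$ by at most
$$nK\,\mathbf E(W+A-N)^+\le nK\bigl(\rho\,\mathbf P\{W>N/2\}+\mathbf E[A;A>N/2]\bigr).$$
The last expectation is exponentially small in $K$. Markov's inequality therefore gives
$$1+m+(1-2n/H)\mathbf EW-O(1/H)\le M\le1+m+\mathbf EW.\tag{5}$$

Let $D_1,D_2,\dots$ be independent copies of $D$. Put $T_r=(D_1+\dots+D_r)/K$ and
$$U=\sum_{r\ge1}\beta^{r-1}\mathbf P\{T_r\in\cdot\,\}.$$
Under Option 1 the next state of the chain is $(Y-D)^+$. Looking back to the last service during which somebody arrived, we get, for $y\ge0$,
$$\mathbf P\{W>Ky\}=\int\mathbf P\{A>0,\ Y>K(x+y)\}\,U(dx).\tag{6}$$

**Lemma 1.** *If $\mathbf EW=O(1)$, then*
$$\mathbf P\{W>0\}=\gamma\Bigl(\int F\,dU+O(1/H)\Bigr),\qquad\mathbf EW=\gamma K\Bigl(\int F_1\,dU+O(1/H)\Bigr).$$

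*Proof.* By (6) with $y=1$, we have $\mathbf EW\ge K\,\mathbf P\{A>2K\}\,U[0,1]$. Since $\mathbf P\{A>2K\}\sim\gamma e^{-2}$, this gives $U[0,1]=O(1)$. Restarting the walk $T_r$ at its first visit to $[x,x+1]$ gives $U[x,x+1]\le1+U[0,1]$. Hence $U[0,H]=O(H)$.

Given a long service, each of the events $\{|W+A-S|>K^{2/3}\}$ and $\{A=0\}$ has probability $O(K^{-1/3})=O(H^{-3})$. For the first, apply Markov's inequality to $W$ and Chebyshev's to $A-S$. Any other service has an arrival with probability at most $K^{-2}$. Since $F$ is Lipschitz,
$$\mathbf P\{A>0,\ Y>Kx\}=\gamma\bigl(F(x)+O(H^{-3})\bigr),\qquad0\le x<H.$$
For $x\ge H$ the left side is zero, and the contribution of $F$ is negligible because $U$ has total mass $O(K)$. Substitute this in (6). The first claim is the case $y=0$, and the second follows by integrating over $y$. ∎

By (4), the two integrals in Lemma 1 differ by $\eta\int g\,dU$. We now bound this quantity for every $q$.

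**Lemma 2.** *Let $y_i=\mathbf P\{|D/K-x_i|\le h/8\}$ and $\sigma=\sum_iy_i$. Then*
$$\int g\,dU\ge-4\sigma+\beta\,y^\top Qy.$$

*Proof.* If $r\ge2$ and $T_r<4/3$, then one of two disjoint blocks of $\lfloor r/2\rfloor$ summands has sum below $2/3$. Therefore
$$\int g_1\,dU\le\sigma+2\sum_{r\ge2}\beta^{r-1}\mathbf P\{T_{\lfloor r/2\rfloor}<2/3\}\le\sigma+4U[0,2/3].$$
Also $\int g_0\,dU\ge16\,U[0,2/3]$ and $\int g_2\,dU\ge\beta\,\mathbf Eg_2(T_2)\ge\beta\,y^\top Qy$. ∎

### 2.3. The RED-type scheme

Let $t$ be a multiple of $n^{-4}$ within $n^{-4}$ of $1/(e-1)-n^{-3}$. Put
$$\kappa=-4+\frac1k+\frac1{2n^2},\qquad I^*=\beta(1-\gamma t),\qquad w^*=\gamma K(t+\eta\kappa).$$

**Lemma 3.** *One can compute in polynomial time a scheme with $d_0\le d_1=\dots=d_N$ for which*
$$I^\circ=I^*+O(K^{-2}),\qquad M^\circ=1+m+w^*+O(K^{-2}).$$

*Proof.* Write $a_0=1-d_0$ and $a=1-d_1$. With an infinite buffer, a busy period is that of the $M/G/1$ queue with arrival rate $a$. The mean busy period and the Pollaczek–Khinchine formula give
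$$I^\circ=\frac{1-a\rho}{a_0},\qquad M^\circ=1+\frac{am}{1-a\rho}.$$
Put $\xi=1+w^*/m$. The required values are attained exactly at
$$a=\frac{\xi}{1+\rho\xi},\qquad a_0=\frac1{(1+\rho\xi)I^*}.$$
Both numbers tend to $1/(1+\rho)$, and $a/a_0=\xi I^*=1-\gamma(1+o(1))$. Rounding them to multiples of $K^{-3}$ preserves $a<a_0<1$ and changes $I^\circ,M^\circ$ by $O(K^{-2})$.

It remains to restore the finite buffer. Let $\nu$ be the number of services in a busy period, and let $\Gamma$ be the integral of the number in the system over that period. For either buffer, $I^\circ=1/(a_0\mathbf E\nu)$ and $M^\circ=\mathbf E\Gamma/(\rho\mathbf E\nu)$.

With an infinite buffer, let $A'$ be the number of customers accepted during a service. Since $S\le nK$ and $a\rho$ stays bounded away from 1, there are constants $c_1,c_2>0$ such that
$$\mathbf Ee^{\vartheta(A'-1)}\le e^{-c_2\vartheta},\qquad\vartheta=c_1/(nK).$$
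Hence $\mathbf P\{\nu>r\}\le e^{-c_2\vartheta r}$. By the maximal inequality for supermartingales, the number in the system exceeds $N+1$ during a busy period with probability at most $e^{-\vartheta N}=e^{-c_1H/n}$.

Run both systems with the same arrivals and the same sequence of service times. Their busy periods coincide outside this event, and the finite buffer never increases $\nu$ or $\Gamma$. Since $\Gamma\le nK\nu^2$, the Cauchy–Schwarz inequality shows that both means change by an amount exponentially small in $n$. ∎

### 2.4. Loss probability and comparison with RED

*Proof of Theorem 1.* Suppose that $q$ gives $\pi\le\pi^\circ+N^{-2}$ and $L\le L^\circ+N^{-2}$. By (1), $I\le I^\circ+O(N^{-2})$ and $M\le M^\circ+O(KN^{-2})$. Then (2), (5) and Lemma 3 give
$$\mathbf P\{W>0\}\ge\gamma(t-O(1/K)),\qquad\mathbf EW\le w^*+O(n/H)=O(1).$$
By Lemma 1 and (4), $\int g\,dU\le\kappa+O(n^{-4})$. Lemma 2 now shows that $\sigma>0$. Put $\hat y=y/\sigma$. Since $\hat y^\top Q\hat y\le2$, the function $s\mapsto-4s+s^2\hat y^\top Q\hat y$ is nonincreasing on $[0,1]$. Thus
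$$\hat y^\top Q\hat y\le4+\kappa+O(n^{-4})<\frac1k+\frac1{n^2}.\tag{7}$$
By (3), $\alpha\ge k$. So $\alpha<k$ implies case (b).

Conversely, take an independent set of size $k$. Let $D=N+1$ with probability $\omega\in[0,2n^{-3}]$. Otherwise let $D=Kx_i$, with $i$ uniform on the independent set. Since $D\ge K$, we have $U[0,x]\le x$. Integrating (6) gives
$$\mathbf EW\le\frac{\mathbf E[Y^2;A>0]}K\le\frac{2(1-\beta)N\,\mathbf EW+2\mathbf EA^2}K.$$
Here $(1-\beta)N/K\to0$ and $\mathbf EA^2=O(K)$. So $\mathbf EW=O(1)$, and Lemma 1 applies. Summing a geometric series,
$$\int F\,dU=\frac{1-\omega}{e-1+\omega}+O(n^{-4}).$$
This exceeds $t+n^{-3}/2$ at $\omega=0$ and is below $t-n^{-3}/2$ at $\omega=2n^{-3}$. By continuity, some $\omega$ gives $I=I^\circ$, and then $\int F\,dU=t+O(1/H)$. For this $\omega$,
$$\int g\,dU=-4(1-\omega)+\frac{\beta(1-\omega)^2}k\le\kappa-\frac1{4n^2}.$$
Lemma 1 gives $\mathbf EW\le w^*-\gamma K\eta/(5n^2)$. Hence $M<M^\circ$ by (5) and Lemma 3, and case (a) holds by (1).

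For the last assertion, let the graph consist of $k=n/2$ disjoint edges $ij$. Then
$$\hat y^\top Q\hat y=\sum_{ij}\bigl((\hat y_i+\hat y_j)^2+2\hat y_i\hat y_j\bigr).$$
If $\hat y_i=\hat y_j$ on some edge, the Cauchy–Schwarz inequality bounds this sum below by $1/(k-1/3)$, contrary to (7). So on $\{q:\pi\le\pi^\circ,\ L\le L^\circ\}$ the $k$ continuous functions $y_i-y_j$ never vanish. In particular, each such $q$ has at least $k$ nonzero entries. The $2^k$ maximum independent sets produce all $2^k$ sign patterns, so there are at least $2^k$ components. Finally, $N=n^{300}$. ∎

## 3. Option 2

Fix an integer $\mu\ge\max(9,3/\varepsilon)$ and put
$$\theta=h^2/8,\qquad\zeta=n^{-50},\qquad\delta=\zeta^6,\qquad N=\delta^{-\mu}.$$
Constants in this section are absolute.

### 3.1. Service time distribution

Consider right-continuous step functions that equal 5 below $\min\Sigma$, vanish on $[5,\infty)$, and jump only on $\Sigma\cup\{5\}$. Such a function is determined by its values on $\Sigma$. Let $r_0$ be the one with $r_0(\sigma)=4-\sigma$ for $\sigma\in\Sigma$, and put
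$$\varphi(s)=\frac{25}2-\frac{5s}2-\frac{s^2}8+\int_0^s(5-r_0(u))\,du.$$
Define a second such function $r$ by setting, at $\sigma=x_i+x_j$,
$$r(\sigma)=r_0(\sigma)+2\delta\Bigl(\frac{(x_i-x_j)^2}8+\theta Q_{ij}+5r_0(\sigma)-\varphi(\sigma)\Bigr).$$
Then $r=r_0+O(\delta)$, so $r$ is nonincreasing. By construction,
$$\frac{\delta\sigma}2+\Bigl(\frac\delta2-5\delta^2\Bigr)r(\sigma)+\delta^2\varphi(\sigma)=2\delta+\delta^2\Bigl(\frac{(x_i-x_j)^2}8+\theta Q_{ij}\Bigr)+O(\delta^3).\tag{8}$$

With probability $1-5\delta$ a service is *long*, and $S=N(1+\delta)$. Otherwise it is *short*, and $S=N(1-\delta a)$, where $a\in\Sigma\cup\{5\}$ and $\mathbf P\{\text{short},\ a>s\}=\delta r(s)$.

### 3.2. Stationary distribution

Let $\psi(x)=x-x^2/2$ and $\Psi=\mathbf E\psi(W/N)$. Replacing $A(u)$ by $u$ in (2) changes $\rho M$ by $O(N^{3/2})=O(\delta^3N^2)$. Moreover,
$$\int_0^S(N-W-u)^+du=\tfrac12(N-W)^2-\tfrac12\bigl((N-W-S)^+\bigr)^2,$$
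and the last term has mean $O(\delta^3N^2)$. Since $I\le e^{-N/2}$,
$$L=N+1-\frac{N^2}\rho\Bigl(\frac12-\Psi+O(\delta^3)\Bigr).\tag{9}$$
So it suffices to minimize $\Psi$.

The value $R=N$ acts like $R=0$, and we may assume $D\le N$. Put
$$\tau=\frac{N-D}{\delta N},\qquad w=\frac W{\delta N},\qquad\tilde a=\frac{N-A}{\delta N}.$$
The removal is carried out exactly when $w+\tau\ge\tilde a$. The next value of $w$ is then $\tau-(\tilde a-w)^+$.

Outside an event of probability exponentially small in $1/\delta$, we have $|A-S|\le\delta^3N$. In that case a long service leads to $w=\tau$, and a cancellation leads to $W\ge(1-6\delta)N$, where $\psi=1/2-O(\delta^2)$. The function $\tilde r(s)=\delta^{-1}\mathbf P\{\text{short},\ \tilde a>s\}$ satisfies
$$r(s+\delta^2)-O(\delta^3)\le\tilde r(s)\le r(s-\delta^2)+O(\delta^3).\tag{10}$$

Look back to the last long service. Let $\tau,\tau',\tau''$ be the independent values drawn at its completion and at the next two completions, and put $s=\tau+\tau'$. Except with probability $O(\delta^3)$, one of three histories has occurred. Given the three values, their contributions to $\Psi$ are as follows.

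- *Long.* After symmetrization, the contribution is $(1-5\delta)(\psi(\delta\tau)+\psi(\delta\tau'))/2$.
- *Long, short.* A cancellation contributes $(1-5\delta)\delta\tilde r(s)/2+O(\delta^3)$. If $\tau,\tau'\in[0.9,1.1]$, a removal leads to $w=s-\tilde a$ and contributes $\delta^2\int_0^s(5-r_0)+O(\delta^3)$.
- *Long, short, short.* Suppose all three values lie in $[0.9,1.1]$. If the middle removal is carried out, it leaves $w\le0.3$, and the last one is cancelled. If the middle removal is cancelled, the last one leads to $w=\tau''$. The contribution is $\frac52\delta^2(5-\tilde r(s))+O(\delta^3)$.

Let $G(\tau,\tau',\tau'')$ be the sum of the three contributions, so that $\Psi=\mathbf EG+O(\delta^3)$. When all three values lie in $[0.9,1.1]$,
$$G=\frac{\delta s}2+\Bigl(\frac\delta2-5\delta^2\Bigr)\tilde r(s)+\delta^2\Bigl(\varphi(s)-\frac{(\tau-\tau')^2}8\Bigr)+O(\delta^3).\tag{11}$$
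For arbitrary values, put $\bar s=\min(\tau,6)+\min(\tau',6)+\delta^2$. Keeping only the first history and the cancellation in the second, we get from (10)
$$G\ge2\delta+\frac\delta2\,e(\bar s)-O(\delta^2),\qquad e(u):=u+r_0(u)-4.\tag{12}$$
On $[\min\Sigma,5)$ the function $e$ is the distance to the nearest point of $\Sigma$ on the left. Elsewhere on $[0,\infty)$ it is at least 1.

### 3.3. Least mean number in the system

*Proof of Theorem 2.* We show that
$$\min_q\Psi=2\delta+\theta\delta^2/\alpha+O(\zeta\delta^2).\tag{13}$$
For the upper bound take $\tau=x_i+\delta^2$, with $i$ uniform on a maximum independent set. The corresponding values of $D$ are integers. Now apply (10), (11) and (8).

For the lower bound we may assume $\Psi\le2\delta+\delta^2$. Then $\mathbf Ee(\bar s)=O(\delta)$ by (12). Call $(\tau,\tau')$ *good* if $\bar s\in[\sigma,\sigma+\zeta]$ for some $\sigma\in\Sigma$. By Markov's inequality, a pair fails to be good with probability $O(\zeta^5)$. In particular, $\mathbf P\{\tau\ge6\}=O(\zeta^5)$.

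Divide $[0,6)$ into cells of length $\zeta$. Call a cell *heavy* if it contains $\tau$ with probability at least $\zeta^2$. The heavy cells carry probability $1-O(\zeta)$. The product of any two heavy cells, equal or not, has probability at least $\zeta^4$, and so contains a good pair.

Taking equal cells, we see that each heavy cell $C$ lies within $2\zeta$ of a point $c(C)\in\frac12\Sigma$. For a good pair in a product $C\times C'$ of heavy cells, $|c(C)+c(C')-\sigma|\le5\zeta<h/2$. All three numbers are multiples of $h/2$, so
$$c(C)+c(C')=\sigma\in\Sigma.\tag{14}$$

Suppose that $c(C)=(x_i+x_j)/2$ with $i\ne j$, and that $c(C')=(x_k+x_l)/2$. By (14) and the uniqueness of fourfold sums, every index occurs an even number of times among $i,j,k,l$. Hence $c(C')=c(C)$. So there are two cases: all the $c(C)$ equal one midpoint $(x_i+x_j)/2$ with $i\ne j$, or all of them belong to $\{x_1,\dots,x_n\}$.

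With probability $1-O(\zeta)$, all three values lie in heavy cells and $(\tau,\tau')\in C\times C'$ is good. Write $\sigma=x_i+x_j$. On this event (10), (11) and (8) give
$$G\ge2\delta+\delta^2\Bigl(\theta Q_{ij}+\frac{(x_i-x_j)^2-(c(C)-c(C'))^2}8-O(\zeta)\Bigr).$$
Off this event, $G\ge2\delta-O(\delta^2)$ by (12).

In the midpoint case the bracket is at least $h^2/8-O(\zeta)=\theta-O(\zeta)$. In the other case $\{c(C),c(C')\}=\{x_i,x_j\}$, and the bracket is $\theta Q_{ij}-O(\zeta)$. Its mean is then at least $\theta/\alpha-O(\zeta)$ by (3). This proves (13).

By (9) and (13), the values of $\min_qL$ for different $\alpha$ lie in computable intervals that are at least $N\theta\delta^2/(3n^2)$ apart. This exceeds $2N\delta^3\ge2N^{1-\varepsilon}$. An approximation within $N^{1-\varepsilon}$ therefore determines $\alpha$. ∎

## 4. Constant service times

Let $S\equiv\rho>1$ and $v=\rho-1$. Under either option we may assume $R<N$. Put $\delta=n^{-C}$, $K=\delta^{-4}$ and $N=10K$, where $C$ is a sufficiently large integer constant. In this section the constants in $O(\cdot)$ may be polynomial in $n$, with degree independent of $C$.

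### 4.1. Holding cost

Define
$$V(x)=-x\sum_i\Bigl(1-\frac{(x-x_i)^2}{h^6}\Bigr)_+^2+h^2\frac d{dx}\sum_{i\le j}x_ix_jQ_{ij}\Bigl(1-\frac{4(x-x_i-x_j)^2}{h^2}\Bigr)_+^3.$$
This function vanishes outside $[0.9,2.1]$ and has a Lipschitz derivative. With $\ell(x)=\min(1,\min_i(x-x_i)^2)$, it satisfies
$$V(x_i)=-x_i,\qquad V(x)\ge-x+x\ell(x)/2\quad(x\ge0).\tag{15}$$
The kernel
$$b(x,x')=\frac1{xx'}\int_0^x\bigl(V(u+x')-V(u)-V(x')\bigr)\,du$$
is $O(1)$ and is Lipschitz near $(1,1)$. The first term of $V$ has total area at most $2nh^3$. Hence
$$|b(x_i,x_j)-1-h^2Q_{ij}|\le6nh^3.\tag{16}$$

Take $c_i=V'((N+1-i)/K)$ and $\Gamma=\sum_ic_iP_i$. The cap is $\mathbf EJ/(\rho+I)\le\delta/\rho$.

### 4.2. Stationary distribution

Let $Z=N-Y$, $z=Z/K$ and $j=J/K$. The next value of $Z$ is $(\min(Z+J+1,N)-A')^+$, where $A'$ is an independent copy of $A$. The minimum matters only when $Z=N$.

Let $f$ be constant on $(-\infty,0]$ and have a Lipschitz derivative. Stationarity, Taylor's formula and $\mathbf EJ\le\rho$ give
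$$v\,\mathbf Ef'(z)=K\,\mathbf E\bigl(f(z+j)-f(z)\bigr)+O(\|f''\|_\infty/K),\tag{17}$$
provided $f$ is constant on $[9,\infty)$. If $f$ is nondecreasing instead, (17) holds with $\le$.

Let $q$ satisfy the cap. Taking $f(x)=(x^+)^2/2$ gives $\mathbf Ez=O(\delta)$. Therefore $I\le p:=\mathbf P\{z>3\}=O(\delta)$.

The mean number of customers blocked per service is $\rho+I-1-\mathbf EJ\ge v/2$. The number blocked is at most $A\,\mathbf 1\{Z=0\}$. By the Cauchy–Schwarz inequality, $\mathbf P\{Z=0\}\ge c$ for some $c=c(\rho)\in(0,1/2)$.

Define the measure $\nu(E)=\mathbf E[R;\ R/K\in E]$ on $(0,10]$. We have $J=R$ if $Z=0$, and also if $z\le3$ and $R\le5K$. The cap therefore implies
$$\nu(0,5]+c\,\nu(5,10]\le\delta+O(\delta p).\tag{18}$$
Put $\Delta=\int\ell\,d\nu$ and
$$\Theta(u)=\int\frac{V(u+x)-V(u)}x\,\nu(dx).$$
Both $\Theta$ and $\Theta'$ are $O(\delta)$. By (15) and (18),
$$\Theta(0)\ge-\delta+c\Delta-O(\delta p).\tag{19}$$

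During a service, the number of free places differs from its final value by at most $A$. Thus $\Gamma=\rho\,\mathbf EV'(z)/(\rho+I)+O(1/K)$. Apply (17) to $V$. Replacing $j$ by $R/K$ changes the increment of $V$ only if $R>5K$ and $z\in[0.9,2.1]$. Hence
$$v\Gamma=\mathbf E\Theta(z)+O(\delta\Delta+\delta p+\delta^4)=\Theta(0)+O(\delta^2).\tag{20}$$

### 4.3. Least mean cost

*Proof of Theorem 3.* Define $q^*$ by $q^*_{Kx_i}=\delta/(\alpha Kx_i)$ for $i$ in a maximum independent set, with the remaining probability at 0. It satisfies the cap, and has $\Delta=0$ and $\Theta(0)=-\delta$.

Let $q$ be either $q^*$ or an optimal vector. By (19) and (20), $\Theta(0)=-\delta+O(\delta^2)$ and $\Delta=O(\delta^2)$. Applying (17) to $f(x)=((x-2)^+)^2/2$ gives
$$vp\le8\bigl(\nu(3/2,10]+\mathbf ER\cdot\mathbf P\{z>1/2\}\bigr)+O(1/K)=O(\delta^2).$$

Let $\chi$ equal 1 on $[0,3]$, vanish beyond 4, and be linear in between. Apply (17) with $f(0)=0$ and $f'=(\Theta-\Theta(0))\chi$ on $[0,\infty)$. Here $f'$ and $f''$ are $O(\delta)$. On the right side of (17), replacing $j$ by $R/K$ and then $z$ by 0 costs $O(\delta^3)$. Removing $\chi$ from both sides also costs $O(\delta^3)$, since $p$ and $\nu(3,10]$ are $O(\delta^2)$. So (20) becomes
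$$v\Gamma=\Theta(0)+\frac1v\iint b\,d\nu\,d\nu+O(\delta^3).\tag{21}$$

Let $y_i$ be the $\nu$-mass within $\delta^{1/3}$ of $x_i$. The remaining mass is at most $\Delta\delta^{-2/3}=O(\delta^{4/3})$. Since $\nu(0,5]\ge-\Theta(0)$, we get from (18) that $\sum_iy_i=\delta+O(\delta^{4/3})$. Now (3), (16), (19) and (21) bound $\Gamma$ from below, and $q^*$ gives the matching upper bound:
$$\Bigl|\,v\min_q\Gamma+\delta-\frac{\delta^2}v\Bigl(1+\frac{h^2}\alpha\Bigr)\Bigr|\le\frac{6nh^3\delta^2}v+O(\delta^{7/3}).$$
For large $C$, the right side is $o(h^2\delta^2/n^2)$. Rescaling the costs affinely into $[0,1]$ loses a factor polynomial in $n$, of degree independent of $C$. After rescaling, the optima for different $\alpha$ lie in computable intervals that are still more than $\delta^3>2/N$ apart. ∎

## 5. Conclusion

Unless P = NP, no rule that can be evaluated in polynomial time chooses the renovation probabilities optimally in any of the three settings above. Under Option 1, with a general service time distribution, the vectors that match a RED-type scheme can form exponentially many separate regions. This obstacle to local search needs no complexity assumption.

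The difficulty comes from using the same $q$ in every state. If the distribution of $R$ may depend on $Y$, then by (1) and (2) bounds on $\pi$ and $L$ are linear constraints on the stationary joint distribution of $(Y,R)$. Meeting them is then a linear program.

These are worst-case results on specially constructed inputs, and they do not contradict the experiments in [4]. They do not cover the $M/D/1/N$ queue with $\pi$ and $L$ as the only criteria. We also do not know whether Theorem 1 holds under Option 2 at a fixed load.

## References

[1] M. Konovalov, R. Razumchik, Queueing systems with renovation vs. queues with RED. Supplementary material, arXiv:1709.01477 (2017).

[2] A. Ya. Kreinin, Queueing systems with renovation, J. Appl. Math. Stochastic Anal. 10 (4) (1997) 431–441.

[3] S. Floyd, V. Jacobson, Random early detection gateways for congestion avoidance, IEEE/ACM Trans. Netw. 1 (4) (1993) 397–413.

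[4] M. G. Konovalov, R. V. Razumchik, Comparison of two active queue management schemes through the $M/D/1/N$ queue, Informatika i Ee Primeneniya 12 (4) (2018) 9–15.

[5] I. S. Zaryadov, L. A. Meykhanadzhyan, T. A. Milovanova, Stationary characteristics of the $GI/MSP/n/\infty$ queue with general renovation, Sistemy i Sredstva Informatiki 29 (4) (2019) 50–64.

[6] M. Konovalov, R. Razumchik, Finite capacity single-server queue with Poisson input, general service and delayed renovation, European J. Oper. Res. 304 (2023).

[7] N. Vlassis, M. L. Littman, D. Barber, On the computational complexity of stochastic controller optimization in POMDPs, ACM Trans. Comput. Theory 4 (4) (2012); arXiv:1107.3090.

[8] T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[9] S. R. Mahaney, Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis, J. Comput. System Sci. 25 (2) (1982) 130–143.

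[10] M. R. Garey, D. S. Johnson, Computers and Intractability, W. H. Freeman, 1979.
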